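\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\step}[1]{\par\noindent\textbf{Step #1.}}
\newcommand{\done}{\hfill$\square$\medskip}

\title{Recurrence Removes Suboptimal Local Minima\\ from Wide Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedforward networks with standard activations can have suboptimal local minima however wide they are. The Flexible Transmitter network (FTNet) differs from them in two respects: it is complex-valued and it is recurrent. Its known landscape guarantee uses only the first property, and covers only the feedforward architecture on linearly independent samples. This paper shows that recurrence by itself removes suboptimal local minima. We prove that: i) on a time series of length $T$ with arbitrary inputs and labels, a recurrent layer with more than $T$ neurons has no suboptimal local minimum, which covers the recurrent FTNet, the tanh RNN and the LSTM, and second-order RNNs have a similar guarantee on every finite set of strings; ii) a recurrent network of width $O(n^2)$ that is run to equilibrium has no suboptimal local minimum, for all labels and almost every set of $n$ normalized samples in dimension $I$ with $n$ up to about $I^3/6$, whereas its feedforward counterpart can fail at every width with $6I$ samples; iii) for the tanh RNN, the linear width in i) is necessary up to a constant factor.
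\end{abstract}

\section{Introduction}

A basic question about a neural network is whether local search can be trapped while training it. Width alone does not prevent this. Splitting a neuron into identical copies may carry a local minimum of a small network into every larger one~\cite{fukumizu}, and feedforward networks with the usual smooth activations have suboptimal local minima at arbitrary width~\cite{ding}. It is therefore natural to ask which features of a model eliminate them.

The Flexible Transmitter (FT) model~\cite{zhang} suggests two candidates, since its neurons compute with complex numbers and feed part of their output back. Wu, Zhang, Jiang and Zhou~\cite{wu} examined the first. They proved that the feedforward FTNet with a holomorphic non-polynomial activation has no suboptimal local minimum when the samples are linearly independent. The recurrent FTNet, which is the model intended for temporal data, is not covered by their argument: it feeds back an imaginary part, so its states are not holomorphic in the weights. For ordinary nonlinear recurrent neural networks (RNNs), the available guarantees hold near an initialization, in an infinite-width limit, or under restrictions on the weights or the data.

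This paper examines the second candidate and finds that it needs no help from the first. The reason is that a wide network has redundant neurons, and a redundant neuron of a recurrent network can be wired to itself without changing any state. At a local minimum the gradient must vanish for every small strength of this invisible loop. This gives one constraint on the errors for each number of trips around the loop, and a feedforward network has no such constraints. The contributions are as follows.
\begin{enumerate}
\item A recurrent layer that is wider than the number of time steps has no suboptimal local minimum (Theorem~\ref{thm:seq}). This holds for a general class of neuron models, for all labels, and for every single sequence or family of sequences with linearly independent first steps. For second-order RNNs, any finite set of strings is allowed (Theorem~\ref{thm:strings}).
\item Recurrence also helps on static samples, far beyond linear independence. A wide equilibrium network has no suboptimal local minimum if the samples lie on an ellipsoid and can be interpolated by cubic polynomials (Theorem~\ref{thm:eq}).
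\item The width in Theorem~\ref{thm:seq} has the optimal order for the tanh RNN (Theorem~\ref{thm:width}). Neither the first-step condition nor the ellipsoid condition can be dropped (Theorem~\ref{thm:data}), and the guarantees fail at every width once the recurrent weights are removed (Theorem~\ref{thm:fnn}).
\end{enumerate}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} defines the models. Sections~\ref{sec:seq} and~\ref{sec:eq} treat sequences and equilibria, respectively. Section~\ref{sec:tight} contains the negative results, and Section~\ref{sec:concl} concludes.

\section{Related Works}\label{sec:related}

\noindent\textbf{Feedforward Networks.} Yu and Chen~\cite{yu} stated that a sigmoid network with as many neurons as samples has no suboptimal local minimum. Ding, Li and Sun~\cite{ding} refuted this statement. What survives at that width is weaker: nondegenerate critical points are optimal~\cite{nguyen}, and there are no bad valleys or basins~\cite{venturi,li}. All local minima are known to be global in special settings, such as linear networks~\cite{laurent}, real or complex quadratic networks~\cite{solt,liu}, networks with an added regularized neuron~\cite{liang}, and the feedforward FTNet on independent samples~\cite{wu}. Our work shows that the conclusion sought in~\cite{yu} is true for recurrent networks on a time series. We borrow a known device, which is to move the weights without changing the outputs and then use stationarity at the new point~\cite{laurent,khk}.

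\noindent\textbf{Recurrent Networks.} Bianchini, Gori and Maggini~\cite{bianchini} gave early sufficient conditions for the absence of local minima, which restrict the network or the training data. Gradient descent is understood for linear dynamical systems~\cite{hardt}, for wide nonlinear RNNs near a random initialization~\cite{allen,cayci}, and in the mean-field limit~\cite{agazzi}. Our work concerns the whole parameter space at finite width. To our knowledge, it is the first to exclude suboptimal local minima of a standard nonlinear RNN for arbitrary inputs and labels of a time series.

\noindent\textbf{Equilibrium Networks.} Training the fixed point of a recurrent network goes back to recurrent backpropagation~\cite{pineda} and is the basis of deep equilibrium models~\cite{bai}. Global convergence has been proved for models that are linear in the state~\cite{kawaguchi} and for wide nonlinear models near a suitable initialization~\cite{ling}. Our work treats all local minima of the nonlinear model in the contractive region.

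\section{Preliminary}\label{sec:prelim}

Inputs lie in $\R^I$, the width is $H$, and $\F$ is $\R$ or $\mathbb{C}$. The symbol $\circ$ denotes the entrywise product, and powers of vectors are entrywise. A local minimum is \emph{suboptimal} if it is not global.

\begin{definition}
A neuron model is a $C^1$ map $\Gamma:(\bm a,\bm c)\mapsto(s,r,\bm c')$, where $\bm a\in\F^m$ is the pre-activation, $\bm c$ and $\bm c'$ are the old and new internal states, $s\in\R$ is sent to the readout, and $r\in\R$ is fed back. It is called responsive if the real-linear functionals $\partial s/\partial\bm a$ and $\partial r/\partial\bm a$ are nonzero at every point of its open domain.
\end{definition}

A recurrent layer with weights $\mathbf Z=(\mathbf Z_1,\dots,\mathbf Z_H)$, $\mathbf Z_k\in\F^{m\times p}$, and readout $\mathbf A\in\R^{O\times H}$ computes
\begin{equation}\label{eq:layer}
(s_{k,t},r_{k,t},\bm c_{k,t})=\Gamma(\mathbf Z_k\bm\phi_t,\bm c_{k,t-1}),\qquad \hat{\bm y}_t=\mathbf A\bm s_t ,
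\end{equation}
from given initial states. We allow two wirings:
\[
\bm\phi_t=(\bm r_{t-1};\bm x_t;1)\quad\text{(standard)},\qquad
\bm\phi_t=(\bm x_t;0;\dots;0;1)+\ii\,\bm r_{t-1}\in\mathbb C^H\quad\text{(FT, $H\geqslant I+1$)}.
\]
In both cases $\bm\phi_t$ equals $\mathbf B\bm r_{t-1}$ plus a function of $\bm x_t$, where the $H$ columns of $\mathbf B$ are linearly independent over $\F$. The following models are responsive.
\begin{itemize}
\item The RNN: standard wiring and $s=r=\sigma(a)$, where $\sigma'$ has no zero.
\item The recurrent FTNet of~\cite{wu}: FT wiring and $s+\ii r=\sigma(a)$, where $\sigma$ is holomorphic and $\sigma'$ has no zero. Examples are the exponential, tanh and the logistic function. If $\sigma$ has poles, the parameter space is the open set on which the trajectories avoid them.
\item The LSTM~\cite{lstm}: standard wiring, $m=4$, and $s=r$ the hidden output. Its derivative with respect to the candidate pre-activation is a product of two gates and two values of $\tanh'$, and is thus positive.
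\end{itemize}

\begin{definition}
A function $\cL$ of the collection of all outputs on the training set is called an admissible loss if it is $C^3$ and each of its stationary points is a global minimizer.
\end{definition}

Every smooth convex loss is admissible, including the squared loss and cross-entropy. Labels may be present at any subset of the time steps. We write $\hat L$ for the loss as a function of the parameters and call $\nabla\cL$ the \emph{error}. If the error vanishes, the parameters are globally optimal. We repeatedly use the following observation.

\begin{quote}
(P) If $\theta$ is a local minimum of $\hat L$, then so is every sufficiently close $\theta'$ with the same outputs. In particular, $\nabla\hat L(\theta')=0$.
\end{quote}

\section{Local Minima on Sequences}\label{sec:seq}

\subsection{General Neuron Models}

Consider $n$ sequences, possibly of different lengths, with $N$ time steps in total. The subscript $(i,t)$ refers to time $t$ of sequence $i$. The vectors $\bm\phi_{i,1}$ do not depend on the parameters.

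\begin{theorem}\label{thm:seq}
Suppose that the neuron model is responsive, the loss is admissible, $\bm\phi_{1,1},\dots,\bm\phi_{n,1}$ are linearly independent over $\F$, and $H>N$. Then the error vanishes at every local minimum of $\hat L(\mathbf Z,\mathbf A)$, so every local minimum is global. Moreover, every collection of outputs is attained by some parameters.
\end{theorem}

The first-step condition is automatic for a single sequence, because $\bm\phi_{1,1}\ne\bm 0$. In that case Theorem~\ref{thm:seq} assumes nothing about the data, and it also applies to any deep network whose last hidden layer is recurrent, since the lower layers may be held fixed. With a common initial state, the condition says that the first inputs are affinely independent. With independently drawn continuous initial states, it holds almost surely for arbitrary inputs. For sequences of length one, we recover \cite[Theorem~7]{wu} for activations without critical points and admissible losses. The proof rests on a delay-line computation of the kind familiar from linear control theory.

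\begin{lemma}\label{lem:chain}
Let the neuron model be responsive and the vectors $\bm\phi_{i,1}$ be linearly independent. Fix $\mathbf Z$, and suppose that the $k$-th column $\bm b_k$ of $\mathbf B$ is outside the $\F$-span of all $\bm\phi_{i,t}$. Let $\bm\mu\in\R^H$ and $(e_{i,t})\in\R^N$ be nonzero. Then there are an affine family $\mathbf Z(\rho,\rho')$ with $\mathbf Z(0,0)=\mathbf Z$, along which no state changes, and a direction $\dot{\mathbf Z}$ such that
\[
P(\rho,\rho')=\sum_{i,t}e_{i,t}\,\bm\mu^\top\dot{\bm s}_{i,t}
\]
is a nonzero polynomial in $(\rho,\rho')\in\R^2$. Here the dot denotes the derivative at $\mathbf Z(\rho,\rho')$ in the direction $\dot{\mathbf Z}$.
\end{lemma}

Lemma~\ref{lem:chain} says that no nonzero error can be orthogonal to the sensitivities of all networks in the family, although these networks have identical states.

\pf{Lemma~\ref{lem:chain}}
\step{1} We construct the family. Choose $(i^*,t^*)$ with $e_{i^*,t^*}\ne0$ and $t^*$ maximal. Choose $\bm\nu\in\F^p$ with $\bm\nu^\top\bm b_k=1$ and $\bm\nu^\top\bm\phi_{i,t}=0$ for all $i,t$. If $\mu_k\ne0$, put $k'=k$. Otherwise take any $k'$ with $\mu_{k'}\neq0$. Let $R_t$ be $\partial r/\partial\bm a$ for neuron $k$ at $(i^*,t)$, and let $S$ be $\partial s/\partial\bm a$ for neuron $k'$ at $(i^*,t^*)$. These finitely many functionals are nonzero, so some $\bm\xi\in\F^m$ lies in none of their kernels.

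Define $\mathbf Z(\rho,\rho')$ by adding $\rho\,\bm\xi\bm\nu^\top$ to $\mathbf Z_k$ and $\rho'\bm\xi\bm\nu^\top$ to $\mathbf Z_{k'}$. By induction on $t$, no pre-activation or state changes. Hence the derivatives of $\Gamma$ along the trajectories do not depend on $(\rho,\rho')$.

\step{2} We choose the direction. Take $\bm q\in\F^p$ with $\bm q^\top\bm\phi_{i^*,1}=1$ and $\bm q^\top\bm\phi_{i,1}=0$ for $i\ne i^*$. If $t^*=1$, let $\dot{\mathbf Z}_{k'}=\bm\xi\bm q^\top$ be the only nonzero block. Then $P=e_{i^*,1}\mu_{k'}S(\bm\xi)\ne0$. From now on let $t^*\geqslant2$, and let $\dot{\mathbf Z}_k=\bm\xi\bm q^\top$ be the only nonzero block. On each sequence, the pre-activation of neuron $j$ satisfies
\begin{equation}\label{eq:lin}
\dot{\bm a}_{j,t}=\dot{\mathbf Z}_j\bm\phi_t+\mathbf Z_j\mathbf B\dot{\bm r}_{t-1}
+\big(\rho\,\mathbb I_{j=k}+\rho'\,\mathbb I_{j=k'}\big)\,\bm\xi\,\bm\nu^\top\mathbf B\dot{\bm r}_{t-1},
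\end{equation}
and the initial states have zero derivative. By induction, all dotted quantities at time $t$ are polynomials in $(\rho,\rho')$ of degree at most $t-1$.

\step{3} We compute the leading term. Denote by $[\,\cdot\,]$ the part of degree $t-1$ of a dotted quantity at time $t$, and put $\omega_t=\bm\nu^\top\mathbf B[\dot{\bm r}_t]$. For $t\geqslant2$, the first two terms of Eq.~\eqref{eq:lin} and the derivatives of the old internal states have degree at most $t-2$. Thus
\[
[\dot{\bm a}_{j,t}]=\big(\rho\,\mathbb I_{j=k}+\rho'\,\mathbb I_{j=k'}\big)\,\bm\xi\,\omega_{t-1},\qquad
[\dot r_{j,t}]=\frac{\partial r}{\partial\bm a}[\dot{\bm a}_{j,t}],\qquad
[\dot s_{j,t}]=\frac{\partial s}{\partial\bm a}[\dot{\bm a}_{j,t}] .
\]
On a sequence $i\ne i^*$ we have $\omega_1=0$, so all these leading parts vanish. On sequence $i^*$, setting $\rho'=0$ gives $\omega_t=\rho^{t-1}R_1(\bm\xi)\cdots R_t(\bm\xi)$.

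By the maximality of $t^*$, the part of $P$ of degree $t^*-1$ is $e_{i^*,t^*}\bm\mu^\top[\dot{\bm s}_{i^*,t^*}]$. Consider the nonzero number
\[
e_{i^*,t^*}\,\mu_{k'}\,S(\bm\xi)\,R_1(\bm\xi)\cdots R_{t^*-1}(\bm\xi).
\]
If $k'=k$, it is the coefficient of $\rho^{t^*-1}$ in $P$. If $k'\neq k$, then $\mu_k=0$, and it is the coefficient of $\rho^{t^*-2}\rho'$. In both cases $P\neq0$. \done

\pf{Theorem~\ref{thm:seq}} Since $H>N$, for every $\mathbf Z$ some column of $\mathbf B$ is outside the span of the $\bm\phi_{i,t}$, and some $\bm\mu\ne\bm0$ is orthogonal to all $\bm s_{i,t}$.

Firstly, let $(\mathbf Z,\mathbf A)$ be a local minimum with nonzero error. Let $(e_{i,t})\neq\bm0$ be the error of one output coordinate, and apply Lemma~\ref{lem:chain}. Replace $\mathbf Z$ by $\mathbf Z(\rho,\rho')$, and add $\tau\bm\mu^\top$ to the row of $\mathbf A$ belonging to this coordinate. The outputs do not change. At the new point, the derivative of $\hat L$ in the direction $\dot{\mathbf Z}$ has the form
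\begin{equation}\label{eq:P}
P_0(\rho,\rho')+\tau P(\rho,\rho'),
\end{equation}
where $P_0$ does not depend on $\tau$. By (P), it vanishes for all small $(\rho,\rho',\tau)$. This contradicts $P\ne0$.

Secondly, choose $\mathbf Z$ to maximize the rank of the $N\times H$ matrix $\mathbf S$ with rows $\bm s_{i,t}^\top$. If this rank is less than $N$, take nonzero $\bm e$ and $\bm\mu$ with $\bm e^\top\mathbf S=\bm0$ and $\mathbf S\bm\mu=\bm0$, and apply Lemma~\ref{lem:chain}. The rank is constant near each $\mathbf Z(\rho,\rho')$, so $\bm\mu$ extends locally to a $C^1$ family of kernel vectors. Differentiating $\mathbf S\bm\mu=\bm0$ and multiplying by $\bm e^\top$ gives $P=\bm e^\top\dot{\mathbf S}\bm\mu=0$, a contradiction. Hence the rank is $N$, and a suitable $\mathbf A$ produces any outputs. \done

The proof gives two further facts. When the error is nonzero, expression~\eqref{eq:P} is nonzero for almost all $(\rho,\rho',\tau)$, so a random move that preserves the outputs reveals a descent direction. Also, the width is used only to produce linear dependence. Consider an RNN or LSTM of \emph{any} width on one sequence with zero initial state. At a local minimum with nonzero error, its neurons must have linearly independent trajectories. Neuron splitting~\cite{fukumizu} therefore never produces such a minimum.

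\subsection{Second-Order Networks}

A second-order RNN~\cite{giles} reads strings over a finite alphabet and keeps separate weights for each symbol. That is, neuron $k$ has pre-activation $\mathbf Z_k^{(x_t)}(\bm r_{t-1};1)$, with $\F=\R$. All strings start from the same state. Let the training strings have length at most $T$ and $N$ distinct nonempty prefixes, and view the loss as a function of the outputs at these prefixes.

\begin{theorem}\label{thm:strings}
If the neuron model is responsive, the loss is admissible and $H\geqslant N+T$, then the error vanishes at every local minimum of the second-order RNN.
\end{theorem}

Theorem~\ref{thm:strings} places no condition on the strings or the labels. For example, it applies to learning parity from all binary strings of a given length.

\pf{Theorem~\ref{thm:strings}} Suppose that one output coordinate has nonzero error $\bm e$, and let $w=w_1\cdots w_t$ be a longest prefix with $e_w\ne0$. Take $\bm\mu\ne\bm0$ orthogonal to all vectors $\bm s$. At most $N$ distinct vectors $\bm r$ are fed back, so their orthogonal complement has dimension at least $T$. By Gaussian elimination, it contains $\bm\nu_1,\dots,\bm\nu_{t-1}$ such that $(\bm\nu_j)_{k_l}=\mathbb I_{j=l}$ for suitable neurons $k_1,\dots,k_{t-1}$. Choose $k_t$ with $\mu_{k_t}\ne0$. Choose $\bm\xi$ outside the kernels of all $\partial r/\partial\bm a$ and $\partial s/\partial\bm a$ that occur along $w$.

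For $j=2,\dots,t$, add $\rho_j\bm\xi(\bm\nu_{j-1};0)^\top$ to $\mathbf Z_{k_j}^{(w_j)}$. No state changes. Differentiate in the direction that adds $\bm\xi$ to the bias of $\mathbf Z_{k_1}^{(w_1)}$. As in Lemma~\ref{lem:chain}, derivatives at a prefix of length $j$ have degree at most $j-1$ in $(\rho_2,\dots,\rho_t)$, and their part of degree $j-1$ uses an added weight at every transition.

At length one, only neuron $k_1$ is perturbed, and only if the symbol is $w_1$. A leading part located at neuron $k_j$, $j<t$, is detected by $\bm\nu_j$ alone. It passes to neuron $k_{j+1}$ if the next symbol is $w_{j+1}$, and disappears otherwise. Hence the part of degree $t-1$ of $\sum_{w'} e_{w'}\bm\mu^\top\dot{\bm s}_{w'}$ comes from $w$ alone and is a nonzero multiple of $\rho_2\cdots\rho_t$. Adding $\tau\bm\mu^\top$ to the readout contradicts (P), as in Eq.~\eqref{eq:P}. \done

\section{Local Minima at Equilibrium}\label{sec:eq}

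We return to static samples $\bm x_1,\dots,\bm x_n$, and present each one to an RNN until the state settles. With $\bm\kappa_i=(\bm x_i;1)$, the equilibrium network is
\begin{equation}\label{eq:deq}
\bm h_i=\sigma(\mathbf W\bm h_i+\mathbf U\bm\kappa_i),\qquad \hat y_i=\bm\alpha^\top\bm h_i,\qquad \|\mathbf W\|_2<1 .
\end{equation}
Here $\sigma$ is tanh, the logistic function or softplus. Since $0<\sigma'\leqslant1$, the equilibrium is unique and analytic in the parameters. Fixing $\mathbf W=\bm0$ gives the feedforward neural network (FNN).

\begin{theorem}\label{thm:eq}
Suppose that the samples lie on an ellipsoid and that polynomials of degree at most three can take arbitrary values on them. If the loss is admissible and $H>9n(n+2)$, then the error vanishes at every local minimum of $\hat L(\mathbf W,\mathbf U,\bm\alpha)$.
\end{theorem}

For $I\geqslant2$, these polynomials restrict to a space of dimension $\binom{I+3}{3}-I-1$ on the unit sphere. Almost every set of at most this many normalized samples thus satisfies the hypotheses. Linear independence, by comparison, allows $I$ samples.

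Let $\beta=\sigma^{-1}$. For the three activations, respectively,
\begin{equation}\label{eq:beta}
\beta''(h)=2h\,\beta'(h)^2,\qquad \beta''(h)=(2h-1)\beta'(h)^2,\qquad \beta''(h)=\beta'(h)-\beta'(h)^2 .
\end{equation}
In each case $\beta''$ and $\beta'''$ have no common zero. Write $\bm\beta_i'=\beta'(\bm h_i)$, and likewise for higher derivatives. Let $e_i=\partial\cL/\partial\hat y_i$, and define
\[
\mathbf G_i=\big(\operatorname{diag}\bm\beta_i'-\mathbf W\big)^{-1},\qquad
\bm\Theta_i(\bm v)=3\,\bm\beta_i''\circ\bm v\circ\mathbf G_i(\bm\beta_i''\circ\bm v^2)-\bm\beta_i'''\circ\bm v^3 .
\]
Let $\bm\nu$ be orthogonal to all $\bm h_i$, and put $\bm g_i=\mathbf G_i^\top\bm\nu$. Replacing $\mathbf W$ by $\mathbf W+\bm\zeta\bm\nu^\top$ with $\bm\zeta$ small preserves all equilibria. By the Sherman--Morrison formula, it replaces $\mathbf G_i$ and $\bm g_i$ by
\begin{equation}\label{eq:sm}
\mathbf G_i+\frac{\mathbf G_i\bm\zeta\bm g_i^\top}{1-\bm g_i^\top\bm\zeta}\qquad\text{and}\qquad\frac{\bm g_i}{1-\bm g_i^\top\bm\zeta}.
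\end{equation}

\begin{lemma}\label{lem:third}
Let the samples be as in Theorem~\ref{thm:eq}, and consider a local minimum. Let $\bm\nu\neq\bm0$ be orthogonal to all $\bm h_i$. Suppose that $\bm\xi\in\R^H$ is such that, for every $i$, the vector $\bm v_i=\mathbf G_i\bm\xi$ satisfies $\bm\alpha^\top\bm v_i=0$ and $\operatorname{supp}\bm v_i\subset\operatorname{supp}\bm g_i$. Then
\[
e_i\,\bm\alpha^\top\mathbf G_i\bm\Theta_i(\bm v_i)=0\qquad\text{for every } i.
\]
\end{lemma}

Lemma~\ref{lem:third} converts local minimality into a separate identity for each sample. Its proof shows that recurrence forces the curvature to vanish in many directions, so that third derivatives must vanish too.

\pf{Lemma~\ref{lem:third}} An invertible affine change of the inputs is a linear reparametrization of $\mathbf U$. We may thus assume $\|\bm x_i\|=1$.

\step{1} We split the stationarity condition. Put $\bm\lambda_i=e_i\mathbf G_i^\top\bm\alpha$ and $\bm\phi_i=(\bm h_i;\bm\kappa_i)$. The gradient with respect to $(\mathbf W,\mathbf U)$ is $\sum_i\bm\lambda_i\bm\phi_i^\top$. Applying (P) and Eq.~\eqref{eq:sm} to $\mathbf W+\rho\,\bm\zeta\bm\nu^\top$ gives
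\[
\sum_i\frac{\bm\lambda_i^\top\bm\zeta}{1-\rho\,\bm g_i^\top\bm\zeta}\,\bm g_i\bm\phi_i^\top=\bm0
\]
for each $\bm\zeta$ and all small $\rho\neq0$. Partition the samples into classes according to the value of $\bm g_i$, which is nonzero. For generic $\bm\zeta$, different classes have different values of $\bm g_i^\top\bm\zeta$. The functions $\rho\mapsto1/(1-\rho\gamma)$ are linearly independent for distinct $\gamma$. So the sum over each class vanishes for generic $\bm\zeta$, and we obtain
\begin{equation}\label{eq:class}
\sum_{i\in C}\bm\lambda_i\bm\phi_i^\top=\bm0\qquad\text{for every class }C .
\end{equation}

\step{2} We identify quantities that are constant on a class. Let $\bm g$ be the common value on $C$. From $(\operatorname{diag}\bm\beta_i'-\mathbf W^\top)\bm g=\bm\nu$, the number $\beta'(h_{i,k})$ does not depend on $i\in C$ when $k\in\operatorname{supp}\bm g$. For $i,j\in C$, the support condition now gives $(\operatorname{diag}\bm\beta_j'-\mathbf W)\bm v_i=\bm\xi$, that is, $\bm v_i=\bm v_j$.

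By Eq.~\eqref{eq:beta}, for $k\in\operatorname{supp}\bm g$ the number $\beta''(h_{i,k})$ is an affine function of $h_{i,k}$, with coefficients independent of $i\in C$. Both $h_{i,k}$ and $1$ are coordinates of $\bm\phi_i$. Hence Eq.~\eqref{eq:class} yields
\begin{equation}\label{eq:trace}
\sum_i\omega_i=0,\qquad\text{where}\quad\omega_i=-\bm\lambda_i^\top(\bm\beta_i''\circ\bm v_i^2).
\end{equation}

\step{3} We differentiate along $\mathbf U+\epsilon\,\bm\xi\bm a^\top$, where $\bm a\in\R^{I+1}$. Put $\tau_i=\bm a^\top\bm\kappa_i$. Differentiating $\beta(\bm h_i)=\mathbf W\bm h_i+\mathbf U\bm\kappa_i$ three times gives
\[
\dot{\bm h}_i=\tau_i\bm v_i,\qquad
\ddot{\bm h}_i=-\tau_i^2\,\mathbf G_i(\bm\beta_i''\circ\bm v_i^2),\qquad
\dddot{\bm h}_i=\tau_i^3\,\mathbf G_i\bm\Theta_i(\bm v_i).
\]
All outputs have zero first derivative, because $\bm\alpha^\top\bm v_i=0$. Therefore the first three derivatives of $\hat L$ along the line are
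\[
0,\qquad \sum_i\omega_i\tau_i^2,\qquad \sum_i\tau_i^3\,e_i\,\bm\alpha^\top\mathbf G_i\bm\Theta_i(\bm v_i).
\]
The second is a nonnegative quadratic form in $\bm a$. Its trace is $\sum_i\omega_i\|\bm\kappa_i\|^2=2\sum_i\omega_i=0$ by Eq.~\eqref{eq:trace}, so it vanishes identically. At a local minimum the third derivative must then vanish for all $\bm a$. The interpolation hypothesis says precisely that the functions $\bm a\mapsto(\bm a^\top\bm\kappa_i)^3$ are linearly independent, and the claim follows. \done

\pf{Theorem~\ref{thm:eq}} We use two facts about a subspace of $\R^H$ of codimension at most $c$. Its generic vector has at most $c$ zero entries, and a quadratic form that vanishes on it has rank at most $2c$. Suppose that a local minimum has $e_i\ne0$ for some $i$.

\step{1} We find many directions to which Lemma~\ref{lem:third} applies. The vectors orthogonal to all $\bm h_j$ form a subspace of codimension at most $n$. Choose $\bm\nu$ generically in it, so that each $\bm g_j$ has at most $n$ zero entries. Let $\Xi$ consist of all $\bm\xi$ with
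\[
\bm\alpha^\top\mathbf G_j\bm\xi=0,\qquad \bm g_j^\top\bm\xi=0,\qquad \operatorname{supp}\mathbf G_j\bm\xi\subset\operatorname{supp}\bm g_j\qquad\text{for all }j.
\]
This subspace has codimension at most $c=n(n+2)$.

By (P), the point $(\mathbf W+\bm\zeta\bm\nu^\top,\mathbf U,\bm\alpha+\tau\bm\nu)$ is a local minimum for all small $(\bm\zeta,\tau)$. By Eq.~\eqref{eq:sm}, the vectors $\mathbf G_j\bm\xi$ for $\bm\xi\in\Xi$ and the supports of the $\bm g_j$ are unchanged there. Also $\bm\nu^\top\mathbf G_j\bm\xi=0$. Thus Lemma~\ref{lem:third} applies at all these points to every $\bm\xi\in\Xi$.

\step{2} We vary $\tau$ and $\bm\zeta$. Drop the subscript $i$, put $V=\mathbf G\,\Xi$, and let $\mathbf G_{\bm\zeta}$ be the first expression in Eq.~\eqref{eq:sm}. The coefficient of $\tau$ in the identity of Lemma~\ref{lem:third} gives
\begin{equation}\label{eq:cubic}
3\,(\bm g\circ\bm\beta''\circ\bm v)^\top\mathbf G_{\bm\zeta}(\bm\beta''\circ\bm v^2)=\bm g^\top(\bm\beta'''\circ\bm v^3)
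\end{equation}
for all $\bm v\in V$ and all small $\bm\zeta$. Take $\bm\zeta$ to be a small nonzero multiple of $\mathbf G^{-1}\bm v$, and subtract the case $\bm\zeta=\bm0$. This gives $\big(\bm g^\top(\bm\beta''\circ\bm v^2)\big)^2=0$. A diagonal quadratic form therefore vanishes on $V$, and so $\bm g\circ\bm\beta''$ has at most $2c$ nonzero entries.

\step{3} We reach a contradiction. Let $V'\subset V$ consist of the vectors that vanish at these entries. It has codimension at most $3c$. By Eq.~\eqref{eq:cubic}, the cubic form $\sum_k g_k\beta'''_kv_k^3$ vanishes on $V'$. Take $\bm v^*\in V'$ with at most $3c$ zero entries. On its support we have $g_k\ne0$ and $\beta''_k=0$, and hence $\beta'''_k\ne0$. By polarization, the quadratic form $\sum_k g_k\beta'''_kv_k^*v_k^2$ vanishes on $V'$. Its rank is thus at least $H-3c$ and at most $6c$. This contradicts $H>9c$. \done

\section{Necessity of the Assumptions}\label{sec:tight}

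In this section the output is scalar, the loss is $\frac12\|\hat{\bm y}-\bm y\|^2$, and $\sigma$ is one of the three activations of Section~\ref{sec:eq}. The RNN is $\bm h_t=\sigma(\mathbf W\bm h_{t-1}+\mathbf U\bm\kappa_t)$ with $\bm\kappa_t=(\bm x_t;1)$, $\bm h_0=\bm0$ and $\hat y_t=\bm\alpha^\top\bm h_t$.

\begin{theorem}\label{thm:width}
If $T\geqslant24H+6I$, there is a nonempty open set of labeled sequences of length $T$ on which the tanh RNN of width $H$ has a strict suboptimal local minimum.
\end{theorem}

\begin{theorem}\label{thm:data}
Let $n=I+2$. For every width, there are $n$ labeled sequences of any prescribed lengths on which the RNN has a suboptimal local minimum. For every width, there are also $n$ labeled samples, admitting cubic interpolation, on which the equilibrium network has one.
\end{theorem}

\begin{theorem}\label{thm:fnn}
If $I\geqslant2$ and $n\geqslant6I$, there is a nonempty open set of labeled samples on the unit sphere on which the FNN of every width has a suboptimal local minimum.
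\end{theorem}

By Theorems~\ref{thm:seq} and~\ref{thm:width}, the critical width of the tanh RNN is $\Theta(T)$ on long sequences, although the network has about $H^2$ weights. Theorem~\ref{thm:data} shows that $I+1$ is exactly the largest number of sequences with a common initial state for which the conclusion of Theorem~\ref{thm:seq} can hold whenever the first inputs are in general position. Theorem~\ref{thm:fnn} isolates the role of recurrence: for $I\geqslant4$ and $n=6I$, almost all of its data sets satisfy the hypotheses of Theorem~\ref{thm:eq}. The last two proofs adapt the constant neurons of~\cite{ding} and the splitting of~\cite{fukumizu}, respectively.

All three proofs prescribe the error first. Let $\vartheta$ denote the hidden weights, let $j$ index the outputs, and for a vector $\bm e$ put
\[
Q_k(\vartheta)=\sum_je_jh_{j,k}(\vartheta),\qquad Q=\sum_kQ_k .
\]

\begin{lemma}\label{lem:bad}
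Suppose that $Q$ is not identically zero. Fix $\vartheta_0$, take $\bm\alpha=\eta\bm1$, and choose the labels $\bm y=\hat{\bm y}-\bm e$. For all small $\eta>0$, the point $(\vartheta_0,\bm\alpha)$ is not a global minimum. Suppose in addition that every $Q_k$ and its gradient vanish at $\vartheta_0$, that $\nabla^2Q(\vartheta_0)\succ0$, and that the $\bm h_j(\vartheta_0)$ span $\R^H$. Then this point is a local minimum with positive definite Hessian, and all nearby data have a strict suboptimal local minimum close to it.
\end{lemma}

Lemma~\ref{lem:bad} produces minima that are nearly as bad as predicting zero.

\pf{Lemma~\ref{lem:bad}} The loss at the point is $\frac12\|\bm e\|^2$. Since $Q\not\equiv0$, some network has an output vector not orthogonal to $\bm e$. After rescaling its readout, this vector $\bm p$ satisfies $\|\bm p+\bm e\|<\|\bm e\|$. As $\bm y\to-\bm e$ when $\eta\to0$, that network has a smaller loss for small $\eta$.

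Under the additional assumptions the gradient is zero, and the Hessian is the form $\|\delta\hat{\bm y}\|^2+\eta\,\nabla^2Q[\delta\vartheta,\delta\vartheta]$. It vanishes only if $\delta\vartheta=0$ and $\delta\bm\alpha$ is orthogonal to all $\bm h_j$, so it is positive definite. The implicit function theorem and continuity give the last claim. \done

We also need the linear independence of the six functions
\begin{equation}\label{eq:six}
\sigma(w\tau),\quad\sigma'(w\tau),\quad\tau\sigma'(w\tau),\quad\sigma''(w\tau),\quad\tau\sigma''(w\tau),\quad\tau^2\sigma''(w\tau)
\end{equation}
of $\tau$, for $w>0$. It holds because $\sigma$, $\sigma'$ and $\sigma''$ have singularities of strictly increasing order at infinitely many complex points. For tanh and $w\in\{\pi,\pi^2,\dots,\pi^H\}$, the sets of poles are disjoint, so all $6H$ functions are independent. Given $m$ independent functions, there are $m$ points at which weights can be placed to make the weighted sums of the functions take any prescribed values.

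\pf{Theorem~\ref{thm:width}} Let $w_k=\pi^k$. At $\vartheta_0$, take $\mathbf W=\bm0$ and let $\mathbf U$ have first column $\bm w$ and all other columns zero. The state after input $\bm x$ is then $\bm h(\bm x)=\tanh(x_1\bm w)$. Write $\mathbf D(\bm x)=\operatorname{diag}\tanh'(x_1\bm w)$ and $\bm\kappa(\bm x)=(\bm x;1)$.

The sequence consists of blocks $(\bm0,\bm p,\bm q)$, with a nonzero error only at the third position of a block. Perturb the hidden weights by $\delta=(\mathbf W,\bm\Delta)$. The state at the first position is $O(\|\delta\|)$, so the state at the third position is
\begin{equation}\label{eq:block}
\bm h(\bm q)+\mathbf D(\bm q)\bm v+\tfrac12\tanh''(q_1\bm w)\circ\bm v^2+\mathbf D(\bm q)\mathbf W\mathbf D(\bm p)\bm\Delta\bm\kappa(\bm p)+O(\|\delta\|^3),
\end{equation}
where $\bm v=\bm\Delta\bm\kappa(\bm q)+\mathbf W\bm h(\bm p)$. Let $\bm q^*=(-1,0,\dots,0)$, and note that $\tanh''(-w_k)>0$.

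\step{1} We add blocks that create curvature in $\bm\Delta$. They have $\bm p=\bm0$. For $\bm q$, take the $2(I-1)$ points obtained from $\bm q^*$ by adding $\pm1$ to one of the coordinates $2,\dots,I$, each with error $1$. Take also $6H$ points on the first axis. Choose these points and their errors so that, for every $w_k$, the error-weighted sums of the functions~\eqref{eq:six} at $\tau=q_1$, over all these blocks, are $0,0,0,1,0,1$. By symmetry in the other coordinates, for every $k$,
\[
\sum e\,h_k(\bm q)=0,\qquad \sum e\,\tanh'(w_kq_1)\bm\kappa(\bm q)=\bm0,\qquad
\mathbf C_k:=\sum e\,\tanh''(w_kq_1)\bm\kappa(\bm q)\bm\kappa(\bm q)^\top\succ0 .
\]
Multiply these errors by $M>0$. By Eq.~\eqref{eq:block}, the blocks contribute $\frac M2\bm\Delta_k\mathbf C_k\bm\Delta_k^\top+O(\|\delta\|^3)$ to $Q_k$, where $\bm\Delta_k$ is the $k$-th row. The fourth term of Eq.~\eqref{eq:block} cancels because $\sum e\,\mathbf D(\bm q)=\bm0$.

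\step{2} We add blocks that create curvature in $\mathbf W$. They have $\bm q=\bm q^*$. Choose $\bm p_1,\dots,\bm p_H$ such that the $\bm h(\bm p_j)$ form a basis of $\R^H$. Use $\bm p=\pm\bm p_j$ with error $1$, and $\bm p=\bm0$ with error $-2H$. Since tanh is odd, $\sum e=0$ and $\sum e\,\bm h(\bm p)=\bm0$. These blocks contribute to $Q_k$ the term
\[
\tanh''(-w_k)\sum_{j=1}^H\big(\mathbf W_k\bm h(\bm p_j)\big)^2,
\]
a bilinear form in $(\mathbf W,\bm\Delta)$, and $O(\|\delta\|^3)$.

\step{3} We combine the two. Every $Q_k$ vanishes with its gradient. The quadratic part of $Q$ is the sum of a positive definite form in $\mathbf W$, $M$ times a positive definite form in $\bm\Delta$, and a bilinear term independent of $M$. It is positive definite for large $M$. We have used $3(8H+2I-1)\leqslant T$ time steps. Append arbitrary inputs with zero error, and apply Lemma~\ref{lem:bad}. \done

\pf{Theorem~\ref{thm:data}} Take the $I+1$ vertices of a simplex centered at the origin, each with error $1$, and the origin with error $-(I+1)$. Then $\sum e_i=0$, $\sum e_i\bm x_i=\bm0$ and $\sum e_i\bm x_i\bm x_i^\top\succ0$. These points admit cubic interpolation, since affine functions together with $\|\bm x\|^2$ already interpolate them when the simplex is regular. For the RNN, use them as first inputs and give all later steps zero error.

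Write $\mathbf U=(\mathbf V,\bm b)$. Take $\mathbf W=\bm0$, $\mathbf V=\bm0$ and $\bm b=b\bm1$ with $\sigma''(b)>0$, and choose $\bm\alpha$ and the labels as in Lemma~\ref{lem:bad}. In both models, the outputs with nonzero error have the form $F(\mathbf V\bm x_i)$, where $F$ depends smoothly on $(\mathbf W,\bm b,\bm\alpha)$. At our point, $\nabla^2F(\bm0)$ is $\eta\sigma''(b)$ times the identity. Hence, for all nearby parameters,
\[
\sum_ie_iF(\mathbf V\bm x_i)=\frac12\sum_ie_i(\mathbf V\bm x_i)^\top\nabla^2F(\bm0)\,\mathbf V\bm x_i+O(\|\mathbf V\|^3)\geqslant0,
\]
with equality only when $\mathbf V=\bm0$. By convexity of the squared loss, this sum is a lower bound for the increase of $\hat L$. So the point is a local minimum, and it is suboptimal by Lemma~\ref{lem:bad}. \done

\pf{Theorem~\ref{thm:fnn}} Let $\bm u_1,\dots,\bm u_I$ be the unit vertices of a regular simplex in $\R^{I-1}$. Choose $\tau_1,\dots,\tau_6\in(-1,1)$ and $e_1,\dots,e_6$ such that the weighted sums of the functions~\eqref{eq:six}, with $w=1$, are $0,0,0,2,0,1$. Give the sample $(\tau_j;\sqrt{1-\tau_j^2}\,\bm u_l)$ the error $e_j$, and give any further samples zero error.

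For a single neuron, $Q(\bm z)=\sum_ie_i\sigma(\bm z^\top\bm\kappa_i)$ vanishes with its gradient at $\bm z_0=(1,0,\dots,0)$. Its Hessian there is block diagonal, with the entries $I$ and $2I$ for the first coordinate and the bias, and the block $(2-1)\sum_l\bm u_l\bm u_l^\top\succ0$ for the remaining coordinates.

By Lemma~\ref{lem:bad}, all nearby data have a suboptimal local minimum $(\bm z,\alpha)$ of width one, with $\alpha>0$. Define $Q$ using the error at that minimum. Stationarity gives $Q(\bm z)=0$ and $\nabla Q(\bm z)=\bm0$, and continuity gives $\nabla^2Q(\bm z)\succ0$. Thus $Q\geqslant0$ near $\bm z$. Split the neuron into $H$ copies with readout weights $\alpha/H$. For nearby parameters $(\bm z_k,\alpha_k)$, convexity bounds the increase of the loss from below by $\sum_k\alpha_kQ(\bm z_k)\geqslant0$. The split network is therefore a suboptimal local minimum. \done

Table~\ref{tab} collects the results.

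\begin{table}[ht]
\centering\small
\renewcommand\arraystretch{1.3}
\caption{Suboptimal Local Minima with and without Recurrence}\label{tab}
\begin{tabular}{llll}
\hline
Network & Inputs & Width & Suboptimal minima\\
\hline
FTNet, RNN, LSTM & Any sequence of length $T$ & $H>T$ & None, for all labels\\
tanh RNN & One sequence of length $T$ & $H\leqslant(T-6I)/24$ & On an open set\\
Second-order RNN & Any strings & $H\geqslant N+T$ & None, for all labels\\
Equilibrium network & Generic on a sphere, $n\lesssim I^3/6$ & $H>9n(n+2)$ & None, for all labels\\
FNN & On a sphere, $n\geqslant6I$ & Any & On an open set\\
\hline
\end{tabular}
\end{table}

\section{Conclusion and Prospect}\label{sec:concl}

The redundant neurons of a wide recurrent network carry feedback loops that do not affect the outputs but do affect the gradient. We used these loops to exclude suboptimal local minima on time series, on sets of strings, and at equilibrium. This gives the recurrent FTNet a landscape guarantee, and shows that the same guarantee holds for standard real-valued neurons.

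The results have limits. They are qualitative: the gradient revealed by Lemma~\ref{lem:chain} may be exponentially small in the sequence length, in line with the vanishing of gradients through time~\cite{bengio}, and we claim no convergence rate. The lower bound on the width is proved only for the tanh RNN, so FT or gated neurons might need fewer units. We also do not know whether the quadratic width and the cubic interpolation condition in Theorem~\ref{thm:eq} are necessary. Finally, it remains open whether a wide standard RNN is free of suboptimal local minima for almost all data when many sequences share an initial state and labels are given only at their ends.

\end{document}
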